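# Nonlocal play in minority games requires a fluctuating excess demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the four-player game of Hill, Flitney and Menicucci, entanglement fixes the excess demand modulo four but leaves it as volatile as coin tossing would. We ask whether such fluctuations are necessary. For any number of players with finitely many questions and answers, we show the following: if a sum of the answers with nonzero real weights is certain on each allowed question list, then the statistics on those lists have a local hidden variable model. This holds even for commuting-operator strategies. For finite-dimensional strategies with two questions per player, answers $\pm1$ and unit weights, we bound the distance to a local model linearly in the standard deviation of the sum. Conversely, fluctuation between two adjacent values already permits an all-versus-nothing advantage. We construct a three-player minority game, in which the referee may reverse one answer, that always has a winner at a quantum Nash equilibrium. Classical players produce a winner with probability at most $155/157$.

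## I. Introduction

The minority game is a model of a market in which each agent buys or sells and the smaller side profits [1]. The difference between the numbers of buyers and sellers is the excess demand $A$. Its mean square, the volatility, is the usual measure of how badly the agents coordinate [2]. Benjamin and Hayden found that entanglement improves the payoff of four players [3], although shared randomness does equally well.

Hill, Flitney and Menicucci overcame this objection by giving each player a private question [4]. The list of four questions decides whether a minority or the absence of one is rewarded. Entangled players always succeed, and classical players cannot. Many other games with private information have since been linked to Bell inequalities [5–7].

Viewed as a market, however, the strategy of Ref. [4] is noisy. In minority rounds $A=\pm2$. In anti-minority rounds $A=0$ with probability $\frac34$ and $A=\pm4$ otherwise. Thus $\langle A^2\rangle=4$ on every list, just as for independent coins. The players control $A$ only modulo four. Could a better question chart, a better state or more players let entanglement control $A$ itself, in a way that classical resources cannot?

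There are reasons to expect so. Modular sums give many games that only entangled players win with certainty, a phenomenon called pseudo-telepathy [8]. Exact sums give the Kochen–Specker contradiction for a single system [9]. A Popescu–Rohrlich box [10] enforces the exact equation $a_1-(-1)^{q_1q_2}a_2=0$ without signalling.

In the other direction, pseudo-telepathy is known to be impossible for two players with one-bit answers [11], for multiplayer games made of two-player parity constraints [12], and for constraint languages of bounded width [13]. These results do not cover exact sums. Even the rule that exactly one of three players buys has unbounded width.

In this paper we show that the answer is no. Whenever the excess demand is certain, a local hidden variable model reproduces the entire distribution of the answers that enter it. We also show that certainty cannot be relaxed even to a choice between two adjacent values.

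## II. Definition of the game

There are $N$ players, who may prepare shared resources but cannot communicate once play begins. A referee draws one of finitely many *scenarios* $\mu$, each with positive probability. A scenario specifies a question for each player, real weights $\xi_i^\mu$, and an outside demand $\Omega^\mu$. Player $i$ sees only her own question and answers $a_i=\pm1$. The excess demand takes the form familiar from Ref. [2],

$$A=\Omega^\mu+\sum_{i=1}^N\xi_i^\mu a_i .\tag{1}$$

We call this arrangement a *market*. A player is *active* in a scenario if her weight is nonzero. The volatility is $\sigma^2=\langle A^2\rangle$, and a strategy *clears* the market if $\sigma^2=0$.

A *setting* is a player together with one of her questions. A classical strategy, or local hidden variable model, is a probability distribution over assignments of an answer to every setting.

A quantum strategy consists of a unit vector $\psi$ in a Hilbert space and a projective measurement $\{P^v_a\}_a$ for each setting $v$. Projectors of different players commute. Purification and dilation bring every tensor-product strategy with mixed states and general measurements into this form. We write $\langle B\rangle=\langle\psi|B|\psi\rangle$.

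Our main result allows any finite answer sets. A *context* $c$ is a nonempty set of settings that belong to distinct players. Its answers have the distribution

$$p_c(\mathbf a)=\Big\langle\prod_{v\in c}P^v_{a_v}\Big\rangle .$$

Borrowing Strassen's term for supports of tensors [14], we call $c$ *tight* if there are injective real functions $f_{c,v}$ on the answer sets such that

$$\sum_{v\in c}f_{c,v}(a_v)=0\qquad\text{whenever }p_c(\mathbf a)>0.\tag{2}$$

The functions may depend on the whole context, so the players need not know them.

## III. Analysis of the game

We shall establish five statements.

1. **Tight contexts have a common local model.** For every quantum strategy with finitely many settings and answers, a single classical strategy reproduces $p_c$ for all tight contexts $c$.

2. **Entanglement cannot clear a market that classical players cannot clear.** More generally, if a quantum strategy makes $A$ certain in each scenario, then a classical strategy reproduces the distribution of the active players' answers in every scenario. If no classical strategy clears a market, there is a $\gamma>0$, depending only on the market, such that every quantum strategy has $\sigma^2\ge\gamma$.

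3. **With two questions per player, small fluctuations imply nearly local statistics.** Suppose all weights equal $1$ and each player has two questions. Suppose a finite-dimensional tensor-product strategy gives $A$ a standard deviation of at most $\epsilon$ in every scenario. Then one classical strategy reproduces the answer distribution in every scenario to within total variation distance $8(N+1)^2\epsilon$.

4. **Two adjacent values of $A$ suffice for pseudo-telepathy.** There is a three-player minority game with weights $\pm1$ in which a quantum Nash equilibrium always gives $A=\pm1$ and pays each player $\frac13$. The best symmetric classical Nash-equilibrium payoff is $\frac{155}{471}$.

5. **With many players, arbitrarily small volatility suffices.** For each $N\ge3$ there is a market with weights $\pm1$ and a quantum strategy with $\langle A^2\rangle\le8/N$ in every scenario. Every deterministic strategy produces, in some scenario, a value of $A$ that this quantum strategy never produces there.

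Tightness does not force a player's measurements to commute. For example, qubits in a state of total spin zero give answers that sum to zero along any common axis. To prove point (1) we must therefore change the strategy while preserving its statistics.

## IV. Local hidden variable model

We rotate each measurement separately until all of them commute. The rotations follow Brockett's double-bracket flow [15]. The essential observation is that, in every tight context, they combine into a unitary that fixes $\psi$.

Discard the settings that lie in no tight context, since their classical answers can be chosen arbitrarily. Fix the tight contexts of the given strategy and their functions $f_{c,v}$.

Call a strategy *admissible* if it has the same $p_c$ on these contexts and if $\psi$ is cyclic, meaning that products of projectors applied to $\psi$ span a dense subspace. Restricting the given strategy to the closure of that subspace makes it admissible.

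We use a standard compactness property (see, e.g., Ref. [16]). Any sequence of strategies with the same settings and answers has a subsequence along which the expectations of all products of projectors converge. The Gelfand–Naimark–Segal construction gives a *limit strategy*, with a cyclic vector, that has the limiting expectations. A commutation relation that holds throughout the sequence holds in the limit.

### Balanced tuples

Take an admissible strategy, and let $\mathcal M_i$ be the unital $C^*$-algebra generated by the projectors of player $i$. For a tuple $L=(L_1,\dots,L_N)$ with $L_i\in\mathcal M_i$, write $\hat L=\sum_iL_i$. Call $L$ *balanced* if its entries are Hermitian and $\hat L\psi=0$.

Each tight context $c$ gives a tuple $H^c$. If $c$ contains a setting $v$ of player $i$, put

$$H^c_i=\sum_af_{c,v}(a)P^v_a,$$

and otherwise put $H_i^c=0$. Equation (2) says that $\|\hat H^c\psi\|^2=0$, so $H^c$ is balanced. By injectivity, each $P^v_a$ is a polynomial in $H^c_i$.

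If $L$ is balanced and $B\in\mathcal M_i$, then $\langle[L_i,B]\rangle=\langle[\hat L,B]\rangle=0$. The elements $B'\in\mathcal M_i$ that satisfy $\langle[B',B]\rangle=0$ for all $B\in\mathcal M_i$ form a closed unital algebra. It contains every $H_i^c$, so it is all of $\mathcal M_i$:

$$\langle B'B\rangle=\langle BB'\rangle\qquad(B,B'\in\mathcal M_i).\tag{3}$$

An analogous trace property is familiar from synchronous games [17]. It implies that

$$B\in\mathcal M_i,\quad B\psi=0\quad\Longrightarrow\quad B=0.\tag{4}$$

Indeed, $\|BM\psi\|^2=\langle MM^\dagger B^\dagger B\rangle=0$ for every $M\in\mathcal M_i$. Since $B$ commutes with the other players' operators and $\psi$ is cyclic, $B$ vanishes.

Next define

$$\mathcal E_v(B)=\sum_aP_a^vBP_a^v .$$

Let $L$ be balanced and $c$ tight. Since $e^{is\hat H^c}$ fixes $\psi$, the tuple with entries $e^{isH_i^c}L_ie^{-isH_i^c}$ is balanced for every real $s$. Average over $s\in[0,T]$ and let $T\to\infty$. By injectivity, the terms $P_a^vL_iP_b^v$ with $a\ne b$ average to zero in norm. We obtain the balanced tuple

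$$G^c_i=\begin{cases}\mathcal E_v(L_i)&\text{if $c$ contains a setting $v$ of player $i$,}\\ L_i&\text{otherwise.}\end{cases}\tag{5}$$

The entry of a participating player depends on her own setting and not on the rest of the context.

### The flow

Let $K$ and $G$ be balanced tuples. For each player solve

$$\dot U_i=C_iU_i,\qquad C_i=[K_i,G_i(t)],\qquad G_i(t)=U_iG_iU_i^\dagger,\qquad U_i(0)=1.\tag{6}$$

This is a polynomial differential equation in the unital $C^*$-algebra generated by $K_i$ and $G_i$, so it has a unique local solution there. Because $C_i$ is anti-Hermitian, $U_i$ stays unitary. The solution therefore exists for all $t\ge0$, and $\dot G_i=[C_i,G_i(t)]$.

Operators of different players commute, so $\hat C=[\hat K,\hat G(t)]$ and $\frac{d}{dt}\hat G=[\hat C,\hat G]$. Using $\hat K\psi=0$, we find

$$\frac{d}{dt}\,\hat G\psi=(\hat K\hat G-2\hat G\hat K)\,\hat G\psi .$$

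This is a linear equation for the vector $\hat G(t)\psi$, with bounded coefficients and initial value zero. Hence $\hat G(t)\psi=0$ for all $t$, and so $\hat C\psi=0$. The product $U=\prod_iU_i$ satisfies $\frac{d}{dt}U^\dagger\psi=-U^\dagger\hat C\psi=0$, which gives

$$U(t)^\dagger\psi=\psi .\tag{7}$$

The flow also makes commutators small. By Eq. (3),

$$\frac{d}{dt}\langle K_iG_i(t)\rangle=\big\langle K_i[C_i,G_i(t)]\big\rangle=\big\langle[G_i(t),K_i]\,C_i\big\rangle=\|C_i\psi\|^2 .$$

Since $|\langle K_iG_i(t)\rangle|\le\|K_i\|\|G_i\|$, it follows that

$$\liminf_{t\to\infty}\big\|[K_i,G_i(t)]\psi\big\|=0.\tag{8}$$

### Making the measurements commute

Say that two settings commute if their projectors do. Call a setting *central* if it commutes with all settings. Let $v_0$ and $v_1$ be settings of the same player $j$. We claim that there is a new admissible strategy in which

- (a) $v_1$ commutes with $v_0$;
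- (b) every setting that commuted with $v_0$ still does;
- (c) every central setting remains central.

Choose tight contexts $c_0\ni v_0$ and $c_1\ni v_1$, and put $K=H^{c_0}$ and $L=H^{c_1}$. For each setting $v$, belonging to player $i$, let $U_v(t)$ solve Eq. (6) with $G_i=\mathcal E_v(L_i)$. Define

$$P^v_a(t)=U_v(t)P^v_aU_v(t)^\dagger .$$

These projectors lie in $\mathcal M_i$, so together with $\psi$ they form a strategy.

For a tight context $c$, apply the flow to the balanced tuple (5). The factors of $U(t)$ that belong to participating players are exactly the $U_v(t)$ with $v\in c$. The remaining factors commute with the projectors of $c$. Thus

$$\prod_{v\in c}P^v_{a_v}(t)=U(t)\Big(\prod_{v\in c}P^v_{a_v}\Big)U(t)^\dagger ,$$

and Eq. (7) shows that $p_c$ is unchanged.

Suppose a setting $v$ of player $j$ commutes with $v_0$. Its projectors commute with $K_j$ and with $\mathcal E_v(L_j)$, hence with $U_v(t)$, so they do not move. This applies in particular to $v_0$. Therefore (b) holds at every time.

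The projectors of a central setting commute with every $\mathcal M_i$. They do not move, and they commute with all the rotated projectors. Therefore (c) also holds at every time.

Finally, $\mathcal E_{v_1}(L_j)=L_j$. Equation (8) supplies a sequence of times along which

$$\Big\|\Big[\sum_af_{c_0,v_0}(a)P_a^{v_0}(t),\ \sum_af_{c_1,v_1}(a)P_a^{v_1}(t)\Big]\psi\Big\|\longrightarrow0 .$$

A limit strategy along these times is admissible and satisfies (b) and (c). In that strategy the displayed commutator annihilates the state, so it vanishes by Eq. (4). Injectivity now gives (a), proving the claim.

Keeping $v_0$ fixed and letting $v_1$ run through that player's other settings makes $v_0$ central. Repeat this for each choice of $v_0$. After finitely many steps we have an admissible strategy in which all projectors commute.

In this strategy, $\langle\prod_vP^v_{a_v}\rangle$, with the product taken over all settings, is a probability distribution on complete assignments of answers. Its marginal on each tight context is $p_c$. This proves point (1).

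## V. Bounds on volatility regardless of strategy

If $A$ is certain in a scenario, the settings of the active players, if there are any, form a tight context. Take $f_{c,v}(a)=\xi_i^\mu a$ and add a suitable constant to one of these functions. Point (1) then gives the classical strategy required in point (2).

If quantum strategies could make $\sigma^2$ arbitrarily small, a limit strategy would clear the market, and hence so would a classical strategy. This completes the proof of point (2).

There are three further consequences.

*Complexity.* Deciding whether a general nonlocal game has a perfect quantum strategy is undecidable [18]. For explicitly listed markets with rational data, point (2) places the clearing problem in NP, with a deterministic strategy as the certificate.

The problem is NP-complete already for three players. Given a one-in-three satisfiability instance [19], use its variables as questions. Scenarios that ask everyone the same variable, with $A=a_1-a_2$ or $A=a_2-a_3$, force a common assignment. Scenarios that ask the three variables of a clause, with $A=a_1+a_2+a_3+1$, force that assignment to satisfy the instance.

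Point (1) also shows that the one-in-three relation never gives pseudo-telepathy in the multipartite model of Ref. [13]. Unbounded width, shown there to be necessary for such an advantage, is therefore not sufficient.

*Randomness.* It is known that nonlocal quantum statistics prevent an adversary who learns the questions from always guessing all the answers [20]; see also Ref. [21]. Label each player's possible answers by distinct real numbers. Then the adversary cannot always guess even their sum.

To see this, regard her as an extra player whose question is the full list and whose answer $e$ is one of the finitely many possible sums. If $\sum_ia_i-e=0$ on every allowed list, all these contexts are tight, and the statistics are local. Taking limit strategies shows that, for fixed nonlocal statistics, her success probability averaged over the lists is bounded away from $1$. The same statement fails for the product of the answers, which the questions determine in Ref. [4].

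*Semidefinite relaxations.* No fixed level of the hierarchy of Ref. [16] enforces point (2). We use the theorem of Grigoriev and Schoenebeck [22]. For every $k$ there is an unsatisfiable system of equations $x_rx_sx_t=b$, in variables $\pm1$, and a linear functional on real polynomials of degree at most $6k$ with the following properties. It sends $1$ to $1$ and is nonnegative on squares. Within that degree, it annihilates the multiples of each $x_r^2-1$ and each $x_rx_sx_t-b$.

Force three players to use a common assignment as above. For each equation, ask them its three variables, ask a fourth player the equation itself, and put

$$A=a_1+a_2+a_3-2a_4-b .$$

Here $A=0$ implies $a_1a_2a_3=b$. So no classical strategy clears this market, and by point (2) no quantum strategy does.

Now substitute the variables for the first three players' observables. For the fourth player's observable substitute $(x_r+x_s+x_t-x_rx_sx_t)/2$, the majority of the three variables. The displayed $A$ becomes $x_rx_sx_t-b$. The functional then gives a feasible point of level $k$ with $\sigma^2=0$.

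## VI. An explicit bound for two questions

The gap $\gamma$ in point (2) comes from compactness. We now prove the explicit bound of point (3), which concerns the format of Ref. [4].

Fix one scenario as a reference. By Jordan's lemma, each player's space splits into blocks of dimension at most two that are invariant under both of her observables (see, e.g., Ref. [23]). Measuring the block labels in advance leaves the statistics unchanged. After enlarging one-dimensional blocks, the strategy is a mixture of pure $N$-qubit strategies.

In each component, player $i$ measures $Z_i$ on her reference question and $\cos\theta_i\,Z_i+\sin\theta_i\,X_i$ on the other, with $\theta_i\in[0,\pi]$. Fix a component, with state $\psi$. Its $N$ angles miss some open interval $(\theta_*-\delta,\theta_*+\delta)\subset(0,\pi)$ with $\delta=\pi/(2N+2)$.

The classical strategy samples a component and the results of measuring all the $Z_i$ in it. On her reference question, player $i$ reports her result. On the other question she reports it if $\theta_i<\theta_*$ and reverses it otherwise.

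Consider any scenario. Put $\phi_i=0$ if player $i$ receives her reference question, and $\phi_i=\theta_i$ otherwise. For integer $n$ define

$$S_n=\sum_i(\cos n\phi_i\,Z_i+\sin n\phi_i\,X_i).$$

Then $S_0$ and $S_1$ are the sums of the answers in the reference and current scenarios. Let $m_0$ and $m_1$ be their means in the full strategy, and set

$$\eta=\|(S_0-m_0)\psi\|+\|(S_1-m_1)\psi\| .$$

By the Cauchy–Schwarz inequality, the average of $\eta$ over the components is at most $2\epsilon$.

For a unitary $V$ let $\ell(V)=\min_\alpha\|V\psi-e^{i\alpha}\psi\|$. This quantity is subadditive under products and unchanged by inversion. Also $\ell(e^{iS})\le\|(S-m)\psi\|$ for Hermitian $S$ and real $m$. In particular,

$$R=e^{i\pi S_1/2}e^{-i\pi S_0/2}=\prod_ie^{-i\phi_iY_i}\qquad\text{has}\qquad\ell(R)\le\tfrac\pi2\eta .$$

For $r\in\{0,1\}$ we have $S_{2k+r}=R^kS_rR^{-k}$ and $\|S_r-m_r\|\le2N$. Hence

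$$\|(S_{2k+r}-m_r)\psi\|\le\eta+\pi N|k|\eta .$$

For $n\ge1$, the indices $n$ and $-n$ have the same $r$, and their values of $|k|$ add up to $n$. Applying the bound to $(S_n-S_{-n})/2$ gives

$$\Big\|\sum_i\sin(n\phi_i)X_i\,\psi\Big\|\le\tfrac\pi2(N+1)\,n\,\eta .\tag{9}$$

Let $\kappa$ be the $2\pi$-periodic triangular bump of unit area supported on $[-\delta,\delta]$. Its Fourier coefficients $\kappa_n=\kappa_{-n}$ are nonnegative and sum to $\kappa(0)=1/\delta$. Define

$$g(\phi)=\int_0^\phi\big[1-\pi\kappa(s-\theta_*)-\pi\kappa(s+\theta_*)\big]\,ds=\sum_{n\ge1}g_n\sin n\phi .$$

Here $ng_n=-4\pi\kappa_n\cos n\theta_*$, so $\sum_nn|g_n|\le2\pi/\delta=4(N+1)$. Equation (9) therefore yields

$$\Big\|\sum_ig(\phi_i)X_i\,\psi\Big\|\le2\pi(N+1)^2\eta .$$

Conjugation by $e^{-i\pi S_0/4}$, which has $\ell\le\pi\eta/4$, turns each $X_i$ into $Y_i$. Thus $V=\prod_ie^{-ig(\phi_i)Y_i/2}$ satisfies

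$$\ell(V)\le\pi(N+1)^2\eta+\tfrac\pi2\eta\le4(N+1)^2\eta .$$

By construction, $\phi_i-g(\phi_i)$ equals $0$ if $\phi_i<\theta_*$ and $\pi$ otherwise. Conjugating player $i$'s current observable by $V^\dagger$ therefore gives $\pm Z_i$, with the sign used by the classical strategy.

The quantum and classical answers thus come from one measurement, performed on $V^\dagger\psi$ and on $\psi$ respectively. Their total variation distance is at most $\ell(V)$. Averaging over the components gives $8(N+1)^2\epsilon$, which proves point (3).

## VII. A three-player minority game

With weights $\pm1$, the possible values of $A$ are spaced by two. The least departure from certainty is therefore a choice between two adjacent values. The condition that a three-player minority game has a winner, $A=\pm1$, is of this kind.

The questions are the thirteen rays of Yu and Oh [24], spanned by the nonzero vectors in $\{0,\pm1\}^3$. They are the coordinate axes $z_1,z_2,z_3$, the six rays

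$$y_1^\pm=(0,1,\pm1),\qquad y_2^\pm=(1,0,\pm1),\qquad y_3^\pm=(1,\pm1,0),$$

and the four diagonals $(1,\pm1,\pm1)$.

The triples $\{z_1,z_2,z_3\}$ and $\{z_k,y_k^+,y_k^-\}$ are orthogonal bases. Each diagonal is orthogonal to one triple $y_1^{s_1},y_2^{s_2},y_3^{s_3}$, and the four diagonals give the four sign patterns with $s_1s_2s_3=-1$. There are no other orthogonalities, so there are 24 orthogonal pairs.

The referee chooses uniformly among 157 scenarios, all with $\Omega=0$:

- For each ray $u$, everyone is asked $u$ and all weights are $+1$. This gives 13 scenarios.
- For each ordered orthogonal pair $(u,w)$ and each player $k$, player $k$ is asked $w$ and has weight $-1$. The others are asked $u$ and have weight $+1$. This gives 144 scenarios, denoted $(u,w,k)$.

Player $i$'s move is $\xi_ia_i$. Thus a player whose question differs from the others' has her answer reversed, without being told. A player receives $1$ if her move differs from both other moves, and $0$ otherwise.

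For the quantum strategy, the players share the totally antisymmetric state of three qutrits [25],

$$\psi=\frac1{\sqrt6}\sum_{r,s,t}\varepsilon_{rst}\,|rst\rangle .$$

On question $u$, a player measures the projector onto $u$ and answers $+1$ exactly when it fires.

Up to a phase, $\psi$ has the same form in every orthonormal basis. In each scenario we can therefore compute the statistics by completing the rays asked to a basis and dealing its vectors to the players uniformly at random.

If everyone is asked $u$, the holder of $u$ wins. In scenario $(u,w,k)$ there are three cases:

- If $k$ holds $u$, her move is $+1$ and the other moves are $-1$. She wins.
- If $k$ holds $w$, her move is $-1$. The holder of $u$ wins.
- If $k$ holds the third vector, her move is $+1$. The holder of $w$ wins.

There is always a winner, and each player wins with probability $\frac13$.

Saha and Cabello have already obtained pseudo-telepathy from this state [26]. They use a Kochen–Specker set, and two of their three players give three-valued answers. Here every answer is one bit, and the winning condition is the minority rule.

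## VIII. Proof of Nash equilibrium

Let $W$ indicate that there is a winner, and let $D_i$ indicate that the moves of the two players other than $i$ differ. The payoff of player $i$ is

$$\Pi_i=W-D_i .\tag{10}$$

Indeed, if the others differ, one of them wins. If they agree, there is a winner exactly when player $i$ wins. In other words, $W$ is an exact potential [27].

Nothing that player $i$ does locally can change $\langle D_i\rangle$. A unilateral deviation therefore changes her payoff by exactly the change in $\langle W\rangle$. Any strategy that maximizes $\langle W\rangle$ for the available resources is a Nash equilibrium.

The quantum strategy has $\langle W\rangle=1$, so it is an equilibrium. It is also Pareto optimal, since the total payoff is $W\le1$.

## IX. The best payoff with classical resources

The thirteen rays cannot be given three colours so that orthogonal rays always differ. This is known [28], and we include a short argument because we also need an optimal colouring.

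We may give $z_k$ the colour $k$ modulo $3$. Then $y_k^+$ and $y_k^-$ take the colours $k+1$ and $k+2$ in some order. A triple $y_1^{s_1},y_2^{s_2},y_3^{s_3}$ uses all three colours exactly when it selects $k+1$ for every $k$, or $k+2$ for every $k$.

These two sign patterns are opposite, so exactly one of them has product $-1$. The corresponding diagonal has no available colour, while each of the other three diagonals has one. A proper colouring is therefore impossible, but there is a colouring with exactly one monochromatic orthogonal pair.

We now show that every deterministic strategy *fails*, in the sense of producing no winner, in at least two scenarios. Call a ray *unanimous* if all three players give it the same answer. Such a ray fails the scenario in which everyone is asked it, so two unanimous rays give two failures.

Suppose exactly one ray $u$ is unanimous, and take $w\perp u$. Some player $k$ answers $w$ with the opposite of the common answer to $u$. Then $(u,w,k)$ is a second failure.

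Suppose instead that no ray is unanimous. Each $u$ has a dissenting player $d(u)$, whose answer we call $e(u)$. Scenario $(u,w,k)$ fails exactly when $k=d(u)$ and that player also answers $e(u)$ to $w$. The latter happens exactly when

$$\big[d(u)=d(w),\ e(u)=e(w)\big]\quad\text{or}\quad\big[d(u)\ne d(w),\ e(u)\ne e(w)\big].\tag{11}$$

Colour $u$ by $d(u)$ if $e(u)=+1$, and by $d(u)+1$ modulo $3$ otherwise. Some orthogonal pair is monochromatic, and any such pair satisfies (11). Since (11) is symmetric in $u$ and $w$, there are again two failures.

Exactly two failures are attained by taking $e\equiv+1$ and letting $d$ be a colouring with one monochromatic pair. Hence

$$\max\langle W\rangle_{\rm classical}=\frac{155}{157}.$$

Randomly permuting the players' roles gives each a payoff of $\frac{155}{471}$. This is a Nash equilibrium by Section VIII, which completes the proof of point (4).

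The sum of the three pairwise products of moves is $3-4W$. The classical bound is therefore equivalent to the Bell inequality

$$\sum_\mu\sum_{i<j}\xi_i^\mu\xi_j^\mu\langle a_ia_j\rangle_\mu\ge-149,$$

whereas the quantum strategy reaches $-157$, the least value possible for any answer distributions. Two-body correlators are known to detect multipartite nonlocality [29], but two-player parity constraints cannot give pseudo-telepathy [12]. Here two-body correlators of one-bit answers give an all-versus-nothing contradiction.

For point (5), let $N$ players share the totally antisymmetric state of $N$ systems of dimension $N$. Use the thirteen rays together with the $N-3$ additional coordinate axes. Keep the same two kinds of scenario and the same measurements. Set $\Omega=N-2$ when everyone has the same question, and $\Omega=N-4$ in scenario $(u,w,k)$.

In the first kind of scenario the quantum strategy gives $A=0$. In the second it gives $A=-2$ if player $k$ holds $u$ or $w$, which has probability $2/N$, and $A=0$ otherwise. Thus $\langle A^2\rangle\le8/N$ in every scenario.

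A deterministic strategy that gives $A=0$ in all scenarios of the first kind has exactly one player answering $+1$ to each ray. Colour the ray by that player. A proper colouring would spend $N-3$ colours on the additional axes and leave only three for the thirteen rays, which is impossible. So some orthogonal pair $u,w$ has a common colour $k$, and scenario $(u,w,k)$ gives $A=-4$. This proves point (5).

## X. Conclusion

No change of question chart, state or number of players can remove the fluctuations from the game of Hill, Flitney and Menicucci while keeping its nonlocality. If the excess demand is certain in each scenario, the active players' answers have a classical model. Once it may take two adjacent values, three entangled players can guarantee an outcome that classical players cannot.

The classical model reproduces every payoff determined by the scenario and the active players' answers. We do not claim that it preserves the equilibrium property, since the hidden variable may tell a player more than her quantum system did.

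The authors of Ref. [4] suggested that an advantage in a competitive game might require uncertainty about whether to compete or cooperate. In our three-player game every round is a minority round, so that particular uncertainty is unnecessary. Equation (10) shows, however, that the players still share an interest in there being a winner.

Two questions remain open. The explicit bound of point (3) covers only two questions per player and unit weights, and we have no comparable bound for general markets. We also do not know whether two adjacent values of the excess demand permit pseudo-telepathy when no answer may be reversed.
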